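\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{A Short Proof of the Error Estimate for the\\ Deep Ritz Method with Boundary Penalty}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the error estimate of M\"uller and Zeinhofer for the Deep Ritz Method with penalized Dirichlet boundary values. Its core is a bound of order $\lambda^{-1}$ for the error caused by a penalty of strength $\lambda$, originally obtained from an expansion in Steklov eigenfunctions. We derive this bound from a one-line identity showing that a single inner product is nonnegative. The argument covers arbitrary ansatz sets, all $\lambda>0$ and operators without a lower order term, and it produces the explicit constant that the spectral proof yields. It uses no eigenfunctions, no auxiliary minimization problem and no inf-sup condition.
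\end{abstract}

\section{Introduction}

The Deep Ritz Method of E and Yu \cite{EY} approximates the solution of an elliptic equation by minimizing its energy over a class of neural networks. Since networks do not usually vanish on the boundary of the domain, a Dirichlet condition is commonly replaced by a penalty on the boundary values, a device familiar from finite elements \cite{Bab}. The penalty moves the minimizer, and an error analysis has to determine how far.

\subsection{Main Contribution and Related Work}

We study the Dirichlet problem
\begin{equation}\label{eq:pde}
  -\operatorname{div}(A\nabla u)=f\quad\text{in }\Omega,\qquad u=0\quad\text{on }\partial\Omega,
\end{equation}
with solution $u^\ast$, together with the penalized energy
\begin{equation}\label{eq:energy}
  E_\lambda(u)=\frac12\int_\Omega A\nabla u\cdot\nabla u\,\mathrm dx+\frac\lambda2\int_{\partial\Omega}u^2\,\mathrm ds-\int_\Omega fu\,\mathrm dx,
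\end{equation}
with minimizer $u_\lambda\in H^1(\Omega)$. The main theorem of M\"uller and Zeinhofer \cite{MZ} bounds the distance from any ansatz function to $u^\ast$. Nearly all of its proof goes into the estimate
\begin{equation}\label{eq:rate}
  \norm{u^\ast-u_\lambda}_{H^1(\Omega)}\le c\lambda^{-1}\norm f_{L^2(\Omega)}\qquad\text{for all }\lambda>0.
\end{equation}
They construct a Steklov basis of the $A$-harmonic functions from the spectral theorem for compact operators, compute the coefficients of $u^\ast-u_\lambda$ in this basis and apply Parseval's identity. We prove their theorem (Theorem~\ref{thm:main} below) with all of these steps replaced by the identity \eqref{eq:key}. One factor of the explicit constant printed in \cite{MZ} has to be read with care if the ellipticity constant is below one, see Remark~\ref{rem:constant}.

Other proofs of the rate $\lambda^{-1}$ are available. Maury \cite{Mau} uses Lagrange multipliers to treat forms that are coercive on the whole space. The simplest earlier argument we know goes back to Babu\v ska \cite{Bab} and was applied to the Deep Ritz Method by Jiao et al.\ \cite[Lemma~3.3]{Jiao}; see \cite{Duan} for a related estimate and \cite{BO} for nonlinear energies. One completes squares in $E_\lambda$ to obtain a second functional minimized by $u_\lambda$, and then evaluates that functional at a competitor built from an extension of the normal derivative of $u^\ast$. In \cite{Jiao} the conclusion relies on a positive zeroth order term. For \eqref{eq:pde} the comparison must be supplemented by a separate estimate on the boundary, see Remark~\ref{rem:comparison}. Our proof needs neither the second functional nor the competitor, and it bounds gradient and boundary values in the same step. Also close to our work is Ognibene \cite[Section~3]{Ogn}, who bounds rescaled Robin solutions for the Laplacian in $H^1(\Omega)$ when $\lambda\ge1$ and identifies their limit.

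We keep the splitting of the error and the C\'ea lemma from \cite{MZ}, and the idea of extending the conormal derivative into the domain from \cite{Bab,Jiao,MZ}. Passing from a nonnegative inner product to a norm bound is the classical way to show that resolvents of monotone operators are contractions \cite{Bre}. The operator in the background here is the Dirichlet-to-Neumann map, whose role in the limit $\lambda\to\infty$ is well known \cite{BBBT}. Our contribution is to observe that the required sign can be read off from the weak formulation, directly in an inner product equivalent to that of $H^1(\Omega)$, so that this operator never has to be introduced.

\section{Preliminaries}\label{sec:prelim}

Throughout, $\Omega\subset\mathbb R^d$ is a bounded domain with $C^{1,1}$ boundary and outer normal $\nu$. The matrix field $A\in C^{0,1}(\Omega,\mathbb R^{d\times d})$ is symmetric and satisfies $A\xi\cdot\xi\ge\alpha|\xi|^2$ for some $\alpha>0$. We take $f\in L^2(\Omega)$ and write $f(\varphi)=\int_\Omega f\varphi\,\mathrm dx$. This section recalls the textbook facts that define the constants in the theorem. All of them are also used in \cite{MZ}.

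\subsection{Sobolev spaces and Friedrichs' inequality}

On $H^1(\Omega)$ we consider the bounded, symmetric and positive semidefinite forms
\[
  a(u,v)\coloneqq\int_\Omega A\nabla u\cdot\nabla v\,\mathrm dx,\qquad
  b(u,v)\coloneqq\int_{\partial\Omega}uv\,\mathrm ds,\qquad
  a_\lambda\coloneqq a+\lambda b,
\]
where boundary values are traces. We write $\norm u_{a_\lambda}^2=a_\lambda(u,u)$ and denote the norm of the form $a_1$ on $H^1(\Omega)$ by $\norm{a_1}$. Friedrichs' inequality \cite[Chapter~1]{Nec} provides a constant $c_F=c_F(\Omega)$ with
\[
  \norm u_{H^1(\Omega)}^2\le c_F^2\big(\norm{\nabla u}_{L^2(\Omega)}^2+\norm u_{L^2(\partial\Omega)}^2\big)\qquad\text{for all }u\in H^1(\Omega).
\]
Hence, for $\lambda>0$, the coercivity constant of $a_\lambda$, that is, the largest number $\alpha_\lambda$ with
\begin{equation}\label{eq:coercive}
  \alpha_\lambda\norm u_{H^1(\Omega)}^2\le\norm u_{a_\lambda}^2\qquad\text{for all }u\in H^1(\Omega),
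\end{equation}
satisfies $\alpha_\lambda\ge\min(\alpha,\lambda)/c_F^2>0$. By the Lax--Milgram lemma, $E_\lambda$ has a unique minimizer $u_\lambda\in H^1(\Omega)$, characterized by
\begin{equation}\label{eq:robin}
  a(u_\lambda,\varphi)=f(\varphi)-\lambda b(u_\lambda,\varphi)\qquad\text{for all }\varphi\in H^1(\Omega).
\end{equation}

\subsection{Preliminaries from elliptic theory}

Under our assumptions the weak solution $u^\ast\in H^1_0(\Omega)$ of \eqref{eq:pde} belongs to $H^2(\Omega)$, and $f\mapsto u^\ast$ is bounded from $L^2(\Omega)$ to $H^2(\Omega)$ \cite[Section~2.2.2]{Gri}. We denote the norm of this map by $c_{\mathrm{reg}}$.

For $u\in H^2(\Omega)$, let $Tu\in H^1(\Omega)$ be the $A$-harmonic extension of the conormal derivative $\partial_Au=\nu\cdot A\nabla u$. Concretely, extend $\nu$ to a Lipschitz field $N$ on $\overline\Omega$ and subtract from $N\cdot A\nabla u\in H^1(\Omega)$ its $a_1$-orthogonal projection onto $H^1_0(\Omega)$. This shows that $T\colon H^2(\Omega)\to H^1(\Omega)$ is bounded, and we write $\norm T$ for its norm. Since $A\nabla u^\ast\in H^1(\Omega)^d$ and $Tu^\ast$ has trace $\partial_Au^\ast$, integration by parts gives
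\begin{equation}\label{eq:green}
  a(u^\ast,\varphi)=f(\varphi)+b(Tu^\ast,\varphi)\qquad\text{for all }\varphi\in H^1(\Omega).
\end{equation}

\section{Error estimates for the boundary penalty method}

We first measure the distance from an ansatz function to $u_\lambda$, and then the distance from $u_\lambda$ to $u^\ast$.

\subsection{A C\'ea Lemma}

The first step is the same as in \cite{MZ}. We state it as an identity and include the proof.

\begin{proposition}[C\'ea's Lemma]\label{prop:cea}
Let $\lambda>0$, $v\in V\subseteq H^1(\Omega)$ and $\delta\coloneqq E_\lambda(v)-\inf_{\tilde v\in V}E_\lambda(\tilde v)$. Then
\[
  \norm{v-u_\lambda}_{a_\lambda}^2=2\delta+\inf_{\tilde v\in V}\norm{\tilde v-u_\lambda}_{a_\lambda}^2.
\]
\end{proposition}

\begin{proof}
By \eqref{eq:robin} we have $f=a_\lambda(u_\lambda,\cdot)$, so $2E_\lambda(\tilde v)=\norm{\tilde v-u_\lambda}_{a_\lambda}^2-\norm{u_\lambda}_{a_\lambda}^2$ for all $\tilde v\in H^1(\Omega)$. Subtract the infimum over $V$ from the value at $v$.
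\end{proof}

\subsection{An error estimate for arbitrary penalization strength}

\begin{theorem}[M\"uller and Zeinhofer]\label{thm:main}
Let $\Omega$, $A$ and $f$ be as in Section~\ref{sec:prelim} and let $V\subseteq H^1(\Omega)$ be any set. For $\lambda>0$ and $v\in V$ put $\delta\coloneqq E_\lambda(v)-\inf_{\tilde v\in V}E_\lambda(\tilde v)$. Then
\begin{equation}\label{eq:main}
  \norm{v-u^\ast}_{H^1(\Omega)}\le\sqrt{\frac{2\delta}{\alpha_\lambda}+\frac1{\alpha_\lambda}\inf_{\tilde v\in V}\norm{\tilde v-u_\lambda}_{a_\lambda}^2}+c\lambda^{-1}\norm f_{L^2(\Omega)},
\end{equation}
where
\[
  c\coloneqq\alpha_1^{-1/2}\,c_{\mathrm{reg}}\sqrt{\norm{a_1}}\,\norm T
\]
depends only on $A$ and $\Omega$, and $\alpha_1^{-1/2}\le c_F/\sqrt{\min(\alpha,1)}$.
\end{theorem}

\begin{proof}
Set $e\coloneqq u^\ast-u_\lambda$, $w\coloneqq Tu^\ast$ and $r\coloneqq w-\lambda e$. On the boundary $u_\lambda=-e$, so subtracting \eqref{eq:robin} from \eqref{eq:green} gives
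\begin{equation}\label{eq:swap}
  a(e,\varphi)=b(r,\varphi)\qquad\text{for all }\varphi\in H^1(\Omega).
\end{equation}
Used with $\varphi=r$ and $\varphi=e$, this turns both terms of $a_1(e,r)$ into squares:
\begin{equation}\label{eq:key}
  a_1(e,r)=a(e,r)+b(r,e)=b(r,r)+a(e,e)\ge0.
\end{equation}
As $w=\lambda e+r$, it follows that
\begin{equation}\label{eq:contraction}
  \norm w_{a_1}^2=\lambda^2\norm e_{a_1}^2+2\lambda a_1(e,r)+\norm r_{a_1}^2\ge\lambda^2\norm e_{a_1}^2.
\end{equation}
By the definitions of the four factors of $c$,
\[
  \lambda\norm e_{H^1(\Omega)}\le\alpha_1^{-1/2}\norm{Tu^\ast}_{a_1}\le c\norm f_{L^2(\Omega)}.
\]
Finally, Proposition~\ref{prop:cea} and \eqref{eq:coercive} bound $\norm{v-u_\lambda}_{H^1(\Omega)}$ by the square root in \eqref{eq:main}, and the triangle inequality gives the claim.
\end{proof}

The proof is now complete. The remarks below relate it to earlier work and describe its range.

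\begin{remark}[The constant]\label{rem:constant}
In \cite{MZ} the constant $c$ is printed with $c_F$ in place of $\alpha_1^{-1/2}$. That factor enters their proof through the inequality $\norm u_{H^1(\Omega)}\le c_F\norm u_{a_1}$, and $\alpha_1^{-1/2}$ is the best constant in this inequality on $H^1(\Omega)$. So whenever the inequality holds, in particular whenever $\alpha\ge1$, Theorem~\ref{thm:main} gives the printed constant.

For small $\alpha$ the inequality can fail if $c_F$ does not depend on $A$, even among $A$-harmonic functions. On the unit disc, with $A=k^{-1}I$ and $u=\operatorname{Re}(x_1+ix_2)^k$, one has $\norm{\nabla u}_{L^2(\Omega)}^2=\pi k$ but $\norm u_{a_1}^2=2\pi$. In general, therefore, the proof in \cite{MZ} requires $c_F$ to be read as the Friedrichs constant of the form $a_1$, and this is the reading stated above. We do not assert the formula with an $A$-independent $c_F$ for $\alpha<1$.
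\end{remark}

\begin{remark}[Comparison with the competitor argument]\label{rem:comparison}
In our notation, the argument of \cite{Bab,Jiao} shows that $u_\lambda$ minimizes
\[
  u\mapsto a(u-u^\ast,u-u^\ast)+\lambda b(u+\lambda^{-1}w,u+\lambda^{-1}w)
\]
and compares it with $u^\ast-\lambda^{-1}w$. The outcome is $\lambda^2a(e,e)+\lambda b(r,r)\le a(w,w)$. This would suffice if $a$ were coercive on $H^1(\Omega)$, but here $a$ vanishes on constants. For the missing boundary part, the triangle inequality yields
\[
  \lambda\norm e_{L^2(\partial\Omega)}\le\norm w_{L^2(\partial\Omega)}+\lambda^{-1/2}a(w,w)^{1/2}.
\]
This bound loses the stated constant and is not uniform as $\lambda\to0$, so a further energy estimate is needed to reach Theorem~\ref{thm:main}. The identity \eqref{eq:key} replaces both the comparison and that further estimate.
\end{remark}

\begin{remark}[Generalizations]
We never used that $w$ is $A$-harmonic. The bound \eqref{eq:contraction} holds for every $w\in H^1(\Omega)$ with $a(u^\ast,\cdot)=f+b(w,\cdot)$, for example for the explicit function $N\cdot A\nabla u^\ast$. Whenever such a $w$ exists, the lines \eqref{eq:swap}--\eqref{eq:contraction} remain valid for Lipschitz domains, symmetric elliptic $A\in L^\infty(\Omega,\mathbb R^{d\times d})$ and $f\in H^1(\Omega)^\ast$.
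\end{remark}

\begin{remark}[Optimality]
The one-dimensional example of \cite{MZ} extends to every dimension and shows that \eqref{eq:contraction} is sharp. On the unit ball with $A=I$ and $f\equiv d$, we have $u^\ast=(1-|x|^2)/2$ and $u_\lambda=u^\ast+\lambda^{-1}$. Hence $w=\lambda e\equiv-1$, and \eqref{eq:contraction} is an equality for every $\lambda>0$.
\end{remark}

\end{document}
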